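\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\eps}{\varepsilon_n}
\newcommand{\fb}{\overline{f}}
\newcommand{\wh}{\widehat{w}}
\newcommand{\rh}{\widehat{\rho}}

\begin{document}

\title{A Short Proof of Convergence for the\\ Optimal Weights Poisson Noise Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the convergence theorem of Jin, Grama and Liu for
the Optimal Weights Poisson Noise Filter. Their theorem bounds the Mean Square
Error by $O(n^{-2\beta/(2\beta+2)}\ln^2 n)$ for an image with $n$ pixels, local
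H\"older exponent $\beta$ and intensity at least $1/\ln n$. Our proof compares
the estimated weights with uniform ones and computes two variances. It needs
neither a large deviation inequality nor the formula for the optimal weights,
and it gives $\ln n$ in place of $\ln^2 n$. When the noise level is estimated on
the patch, a few more lines remove the logarithm altogether.

\medskip\noindent
\textbf{Keywords:} Poisson noise, Optimal Weights Filter, rate of convergence,
second moments
\end{abstract}

\section{Introduction}

An image taken in weak light, for instance through a telescope or a fluorescence
microscope, is an array of small photon counts. The counts are modelled by
independent Poisson variables whose means have to be recovered. The level of the
noise is then unknown too, since it depends on the signal.

One family of methods makes the variance nearly constant and then treats the
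noise as Gaussian, see Anscombe (1948 \cite{Ans}) and M\"akitalo and Foi (2011
\cite{MF}). Another adapts the Non-Local Means of Buades, Coll and Morel (2005
\cite{BCM}) to the counts themselves, as in Deledalle, Tupin and Denis (2010
\cite{DTD}). The Optimal Weights Poisson Noise Filter of Jin, Grama and Liu (2012
\cite{JGL}) is of the second kind. Its weights minimize an estimated bound for the
Mean Square Error. This way of choosing weights has its origin in Sacks and
Ylvisaker (1978 \cite{SY}), and was applied to images with Gaussian noise by Jin,
Grama and Liu (2011 \cite{JGLgauss}) and Jin, Grama, Kervrann and Liu (2017
\cite{JGKL}).

The main theorem of \cite{JGL}, Theorem 3 in the arXiv version whose numbering we
follow, bounds the Mean Square Error of this filter by
$O(n^{-2\beta/(2\beta+2)}\ln^2n)$. The proof given there has two parts. The first
solves a minimax problem for the weights by the Karush--Kuhn--Tucker conditions
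and evaluates the solution through the asymptotics of lattice sums. The second
controls the estimated similarity function uniformly on the search window. It uses
a Taylor expansion, a large deviation inequality derived from Borovkov (2000
\cite{Bor}), a union bound and a separate estimate on the exceptional event. The
later results of Jin, Grama and Liu on related filters (2012 \cite{JGLnlm}, 2013
\cite{JGLpoisson}, 2021 \cite{JGLshot}) also rest on high probability bounds for
the similarity function. We know of no other proof of the theorem of \cite{JGL}.

In this paper we show that both parts can be dropped. From \cite{JGL} we keep the
conditioning on one half of the pixels, and the idea of comparing the estimated
weights with non-random ones. The observation is that uniform weights are good
enough for this comparison, and that the resulting bound involves only an
\emph{average} of the similarity function. It is therefore enough to estimate a
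second moment at each pixel separately. Uniform weights on a smaller window lead
to a bound without a logarithm. No result of the papers cited above is assumed.

Section \ref{sec:results} describes the filter and states the theorems, and
Section \ref{sec:proofs} proves them. For completeness we also give short proofs
of the two oracle results of \cite{JGL}. The proof of the main theorem, in Section
\ref{sec:main}, does not depend on them.

\section{The estimator and its convergence}\label{sec:results}

\subsection{Model and notation}

Let $\mathbf I=\{1/N,2/N,\dots,1\}^2$ and $n=N^2$. We observe independent Poisson
variables $Y(x)$, $x\in\mathbf I$, with
\[
\E Y(x)=\Var Y(x)=f(x)\le\Gamma .
\]
The image $f$ may depend on $n$. Fix a pixel $x_0\in\mathbf I$ and put
$\U_r=\{x\in\mathbf I:\|x-x_0\|_\infty\le r\}$. The radius of the search window is
denoted by $h$ and that of the patches by $\eta$. The local H\"older condition,
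with $\beta>0$ and $L>0$, is
\begin{equation}\label{holder}
|f(x)-f(y)|\le L\|x-y\|_\infty^\beta,\qquad x,y\in\U_{h+\eta}.
\end{equation}

Call the pixel $x_0+(i/N,j/N)$ \emph{even} or \emph{odd} according to the parity
of $i+j$. Let $\U'_r$ and $\U''_r$ be the sets of even and of odd pixels of
$\U_r$. For $0<r\le1/4$ the window $\U_r$ contains a square of
$(\lfloor Nr\rfloor+1)^2$ pixels with a corner at $x_0$. Hence
\begin{equation}\label{card}
\card\U'_r\ge nr^2/2,\qquad\text{and}\qquad
\card\U''_r\ge nr^2/4\quad\text{if } r\ge1/N .
\end{equation}
We write $\eps=n^{-\beta/(2\beta+2)}$, so that
\begin{equation}\label{scale}
r^\beta=c^\beta\eps\quad\text{and}\quad nr^2=c^2\eps^{-2}
\qquad\text{when } r=c\,n^{-\frac1{2\beta+2}}.
\end{equation}

\emph{Weights} on a finite set are non-negative numbers $w(x)$ with sum $1$. Their
Euclidean norm $|w|=(\sum_xw(x)^2)^{1/2}$ is at most $1$. For a random variable $X$
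we put $\|X\|=(\E X^2)^{1/2}$, and for a real $t$ we put $t^+=\max(t,0)$.
The letter $C$ stands for constants that depend only on $\beta$, $L$, $\Gamma$ and
the numbers $c_0,c_2$ below. Throughout, $n$ exceeds a threshold depending on the
same parameters.

\subsection{The oracle and the adaptive filter}

For a function $\rho\ge0$ and weights $w$ on $\U_h$, let
\[
g_\rho(w)=\Big(\sum_{x\in\U_h}w(x)\rho(x)\Big)^2+\sum_{x\in\U_h}w(x)^2f(x).
\]
If $\rho(x)\ge|f(x)-f(x_0)|$, the decomposition into squared bias and variance gives
\begin{equation}\label{biasvar}
\E\Big(\sum_{x\in\U_h}w(x)Y(x)-f(x_0)\Big)^2\le g_\rho(w).
\end{equation}
The first two theorems, which correspond to Theorems 1 and 2 of \cite{JGL}, concern
the weights $w_\rho$ that minimize $g_\rho$ and the oracle
$f_h^*(x_0)=\sum_{x\in\U_h}w_\rho(x)Y(x)$.

\begin{theorem}\label{th:weights}
Suppose that $f>0$ on $\U_h$ and that $\rho\ge0$ is not identically zero. Then the
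equation
\begin{equation}\label{bandwidth}
\sum_{x\in\U_h}\frac{\rho(x)(a-\rho(x))^+}{f(x)}=1
\end{equation}
has exactly one solution $a>0$, and the only minimizer of $g_\rho$ is
\begin{equation}\label{wrho}
w_\rho(x)=\frac{(a-\rho(x))^+}{A\,f(x)},\qquad\text{where}\quad
A=\sum_{y\in\U_h}\frac{(a-\rho(y))^+}{f(y)} .
\end{equation}
\end{theorem}

\begin{theorem}\label{th:oracle}
Let $h\ge c_0n^{-\frac1{2\beta+2}}$ with $c_0>0$, and let $f>0$ satisfy
\eqref{holder}. If $\rho(x)=|f(x)-f(x_0)|+\delta_n$ with $\delta_n\ge0$, then
\[
\E\big(f_h^*(x_0)-f(x_0)\big)^2\le C\big(n^{-\frac{2\beta}{2\beta+2}}+\delta_n^2\big).
\]
\end{theorem}

These are proved in Sections \ref{sec:weights} and \ref{sec:oracle}.

We come to the adaptive filter analysed in \cite{JGL}, which computes its weights
from the odd pixels and averages the even ones. As there, we suppose that the square
of radius $h+\eta$ around $x_0$ lies in the image; Remark \ref{rem:border} treats
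the other pixels. The noise level is estimated by
\begin{equation}\label{fbar}
\fb=\frac1{\card\Q}\sum_{y\in\Q}Y(y),\qquad\text{where }\Q=\U''_\eta\text{ or }\Q=\U''_h
\end{equation}
(see Remark \ref{rem:mean} on this choice). Put $m=\card\U''_\eta$. For $x\in\U'_h$
let $T_xy=y+x-x_0$, a translation which preserves parity, and define
\[
D(x)=\frac1m\sum_{y\in\U''_\eta}\big(Y(y)-Y(T_xy)\big)^2,\qquad
\rh(x)=\Big(\sqrt{D(x)}-\sqrt{2\fb}\,\Big)^+ .
\]
Among the weights on $\U'_h$, let $\wh$ minimize
\[
\widehat g(w)=\Big(\sum_{x\in\U'_h}w(x)\rh(x)\Big)^2+\fb\,|w|^2 .
\]
Ties, which can occur only if $\fb=0$, are broken by any rule based on the odd
pixels. The Optimal Weights Poisson Noise Filter is
\[
\widehat f_h(x_0)=\sum_{x\in\U'_h}\wh(x)Y(x).
\]

\begin{theorem}\label{th:main}
Let $h=c_0n^{-\frac1{2\beta+2}}$ and $\eta=c_2n^{-\frac1{2\beta+2}}$ with
$c_0,c_2>0$. Suppose that $f$ satisfies \eqref{holder} and that $f\ge1/\ln n$ on
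$\U_{h+\eta}$. Then, for either choice of $\Q$,
\[
\E\big(\widehat f_h(x_0)-f(x_0)\big)^2\le C\,n^{-\frac{2\beta}{2\beta+2}}\ln n .
\]
\end{theorem}

This contains Theorem 3 of \cite{JGL}, which has $\ln^2n$ on the right and also
requires a lower bound on $c_0$. The proof occupies Section \ref{sec:main}.
For the first choice of $\Q$ it can be sharpened to give exactly the classical
nonparametric rate (see Fan and Gijbels (1996 \cite{FG})), even for much darker
images.

\begin{theorem}\label{th:nolog}
Let $h$ and $\eta$ be as in Theorem \ref{th:main} and let $\Q=\U''_\eta$. Suppose
that $f$ satisfies \eqref{holder} and that $f\ge n^{-\frac{\beta}{2\beta+2}}$ on
$\U_{h+\eta}$. Then
\[
\E\big(\widehat f_h(x_0)-f(x_0)\big)^2\le C\,n^{-\frac{2\beta}{2\beta+2}} .
\]
\end{theorem}

The additional argument is in Section \ref{sec:nolog}. The next two remarks concern
conventions in the definition of the filter and are justified in Section
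\ref{sec:remarks}.

\begin{remark}\label{rem:mean}
The noise estimate printed after equation (23) of \cite{JGL} is
$v=m^{-1}\sum_{y\in\U''_h}Y(y)$. It equals \eqref{fbar} when $h=\eta$. Otherwise
the range of the sum does not match the normalization, and our two choices of $\Q$
are the two ways of making them match. The second is the one its authors use in
\cite[equation (26)]{JGLpoisson}. If $v$ is used literally in place of $\fb$, the
bound of Theorem \ref{th:nolog} still holds for $c_0\ge c_2$. For $c_0<c_2$ the
error does not tend to zero even for $f\equiv1$, so the mismatch must be a misprint.
\end{remark}

\begin{remark}\label{rem:border}
Theorems \ref{th:main} and \ref{th:nolog} hold at every $x_0\in\mathbf I$ if the
values $Y(T_xy)$ outside the image are defined by reflection in its outermost rows
and columns.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

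\subsection{Proof of Theorem \ref{th:weights}}\label{sec:weights}

The left side of \eqref{bandwidth} is continuous in $a$, vanishes at $0$, increases
strictly once it is positive, and is unbounded. So $a$ exists and is unique, and
$A>0$. Define $w_\rho$ by \eqref{wrho}; then \eqref{bandwidth} says that
$\sum_xw_\rho(x)\rho(x)=1/A$. Let $B$ be the symmetric bilinear form of the positive
definite quadratic form $g_\rho$. For any weights $w$,
\[
B(w_\rho,w)=\frac1A\sum_xw(x)\big(\rho(x)+(a-\rho(x))^+\big)
=\frac1A\sum_xw(x)\max(a,\rho(x))\ge\frac aA .
\]
Equality holds for $w=w_\rho$, which vanishes where $\rho>a$. Thus
$B(w_\rho,w-w_\rho)\ge0$, and so $g_\rho(w)\ge g_\rho(w_\rho)+g_\rho(w-w_\rho)$.
The last term is positive unless $w=w_\rho$. \qed

\subsection{Proof of Theorem \ref{th:oracle}}\label{sec:oracle}

Let $w$ be uniform on $\U_r\subset\U_h$, where $r=c_0n^{-1/(2\beta+2)}$. By
\eqref{biasvar}, \eqref{holder} and \eqref{card}, the Mean Square Error is at most
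\[
g_\rho(w_\rho)\le g_\rho(w)\le(Lr^\beta+\delta_n)^2+\frac{2\Gamma}{nr^2},
\]
and \eqref{scale} gives the result. \qed

\subsection{Proof of Theorem \ref{th:main}}\label{sec:main}

Since $1/\ln n\ge\eps$ for large $n$, we have $f\ge\eps$ on $\U_{h+\eta}$. Only
this weaker bound is used before the last line of the proof. Let $\mu=\E\fb$, the
mean of $f$ over $\Q$. Then $\eps\le\mu\le\Gamma$, and \eqref{holder} and
\eqref{scale} give
\begin{equation}\label{flat}
|f-\mu|\le C\eps\quad\text{and hence}\quad f\le C\mu\qquad\text{on }\U_{h+\eta}.
\end{equation}
By \eqref{card} and \eqref{scale}, each of $\U'_h$, $\U''_\eta$ and $\Q$ has at
least $\eps^{-2}/C$ elements. Square roots are handled by the inequality
\begin{equation}\label{sqrt}
|\sqrt s-\sqrt t\,|\le|s-t|/\sqrt t,\qquad s\ge0,\ t>0 .
\end{equation}
As $\Var\fb=\mu/\card\Q$, it yields the familiar stabilization of the variance
(cf.\ \cite{Ans}):
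\begin{equation}\label{stab}
\Big\|\sqrt{\fb}-\sqrt\mu\,\Big\|\le(\card\Q)^{-1/2}\le C\eps .
\end{equation}

\begin{lemma}\label{lem:compare}
For every non-random, non-empty set $\bS\subset\U'_h$,
\[
\big\|\widehat f_h(x_0)-f(x_0)\big\|
\le C\Big(\eps+\sqrt{\mu/\card\bS}+\max_{x\in\bS}\|\rh(x)\|\Big).
\]
\end{lemma}

\begin{proof}
The weights $\wh$ depend only on the counts at odd pixels. Conditioning on these
counts and using \eqref{flat}, we get
\begin{align}
\E\big(\widehat f_h(x_0)-f(x_0)\big)^2
&=\E\Big(\sum_x\wh(x)\big(f(x)-f(x_0)\big)\Big)^2+\E\sum_x\wh(x)^2f(x)\label{cond}\\
&\le C\eps^2+C\,\E\big(\mu|\wh|^2\big).\notag
\end{align}
If $w$ is uniform on $\bS$, then $\fb\,|\wh|^2\le\widehat g(\wh)\le\widehat g(w)$.
Taking square roots,
\begin{equation}\label{key}
\sqrt{\fb}\,|\wh|\le\frac1{\card\bS}\sum_{x\in\bS}\rh(x)+\sqrt{\fb/\card\bS}.
\end{equation}
By the triangle inequality for $\|\cdot\|$, the right side has norm at most
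$\max_{x\in\bS}\|\rh(x)\|+\sqrt{\mu/\card\bS}$. Since $|\wh|\le1$, \eqref{stab}
shows that replacing $\sqrt{\fb}$ by $\sqrt\mu$ on the left changes the norm by at
most $C\eps$.
\end{proof}

\begin{lemma}\label{lem:moment}
For every $x\in\U'_h$,
\[
\|\rh(x)\|\le C\eps+\frac{|b(x)|}{\sqrt\mu},\qquad\text{where}\quad
b(x)=\frac1m\sum_{y\in\U''_\eta}\big(f(y)+f(T_xy)-2\mu\big).
\]
\end{lemma}

\begin{proof}
As $\rh(x_0)=0$, we may take $x\ne x_0$. Then $D(x)$ is the average of the $m$
variables $Z_y=(Y(y)-Y(T_xy))^2$, and
\[
\E Z_y=\big(f(y)-f(T_xy)\big)^2+f(y)+f(T_xy),\qquad
\E Z_y^2\le\E Y(y)^4+\E Y(T_xy)^4\le C\mu .
\]
The last bound follows from \eqref{flat}, because a Poisson variable with mean
$\lambda\le\Gamma$ has fourth moment
$\lambda+7\lambda^2+6\lambda^3+\lambda^4\le C\lambda$. The variables $Z_y$ and
$Z_{y'}$ are independent unless $y'\in\{y,T_xy,T_x^{-1}y\}$, so at most $3m$ of
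their covariances are non-zero. Therefore
\[
\Var D(x)\le\frac3m\max_y\E Z_y^2\le C\mu\eps^2,\qquad
|\E D(x)-2\mu|\le C\eps^2+|b(x)| .
\]
Since $\eps^2\le\eps\le\mu$, it follows that
\begin{equation}\label{Dbound}
\|D(x)-2\mu\|\le C\sqrt\mu\,\eps+|b(x)|.
\end{equation}
Finally, by \eqref{sqrt},
\[
\rh(x)\le\frac{|D(x)-2\mu|}{\sqrt{2\mu}}+\sqrt2\,\Big|\sqrt{\fb}-\sqrt\mu\,\Big| ,
\]
and we conclude by \eqref{Dbound} and \eqref{stab}.
\end{proof}

Together the two lemmas give
\begin{equation}\label{master}
\E\big(\widehat f_h(x_0)-f(x_0)\big)^2
\le C\Big(\eps^2+\frac{\mu}{\card\bS}+\max_{x\in\bS}\frac{b(x)^2}{\mu}\Big).
\end{equation}
Take $\bS=\U'_h$. Then $\mu/\card\bS\le C\eps^2$, and $|b(x)|\le C\eps$ by
\eqref{flat}. As $\mu\ge1/\ln n$, the right side is at most $C\eps^2\ln n$, which
proves Theorem \ref{th:main}. \qed

\subsection{Proof of Theorem \ref{th:nolog}}\label{sec:nolog}

Inequality \eqref{master} was obtained assuming only $f\ge\eps$, so it applies.
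Since $\mu$ is now the mean of $f$ over $\U''_\eta$,
\[
m\,b(x)=\sum_{y\in T_x\U''_\eta}(f(y)-\mu)-\sum_{y\in\U''_\eta}(f(y)-\mu),
\]
the second sum being zero. The two sums run over the odd pixels of $T_x\U_\eta$ and
of $\U_\eta$, and the common terms cancel. At most
$4N\|x-x_0\|_\infty(2N\eta+1)$ terms remain, each of size at most $C\eps$. As
$m\ge N^2\eta^2/4$, we obtain
\[
|b(x)|\le C\eps\,\|x-x_0\|_\infty/\eta .
\]
Take $\bS=\U'_r$ with $r=h\sqrt{\mu/\Gamma}\le h$. Then $b(x)^2\le C\mu\eps^2$ on
$\bS$, and \eqref{card} gives $\mu/\card\bS\le2\Gamma/(nh^2)\le C\eps^2$. So the
right side of \eqref{master} is at most $C\eps^2$. \qed

\subsection{Proofs of Remarks \ref{rem:mean} and \ref{rem:border}}\label{sec:remarks}

\begin{proof}[Proof of Remark \ref{rem:mean}]
Let $\fb$ and $\rh$ refer to $\Q=\U''_\eta$, and let $\widetilde\rho$,
$\widetilde g$, $\widetilde w$ be defined with $v$ in place of $\fb$.

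If $c_0\ge c_2$, then $v\ge\fb$ and $\widetilde\rho\le\rh$. Write \eqref{key} for
$v,\widetilde\rho,\widetilde w$ and multiply it by $(\fb/v)^{1/2}\le1$. This shows
that $\widetilde w$ satisfies \eqref{key} with $\fb$ and $\rh$ (trivially so if
$v=0$). The optimality of the weights was used only through \eqref{key}, so the
proof of Theorem \ref{th:nolog} applies.

Now let $c_0<c_2$ and $f\equiv1$. Then $\E v\to(c_0/c_2)^2$, and $\E D(x)=2$ for
$x\ne x_0$. Both $v$ and $D(x)$ have variance at most $C\eps^2$. With
$\tau=1-c_0/c_2>0$, Chebyshev's inequality gives
$\mathbb P(\widetilde\rho(x)<\tau)\le C\eps^2$ for $x\neq x_0$. Since
$\card\U'_h\le C\eps^{-2}$, the number of pixels with $\widetilde\rho(x)<\tau$ has
bounded expectation. Hence there is a constant $K$ such that, with probability at
least $1/2$, this number is at most $K$ and $v\le1$. Because
$\widetilde\rho(x_0)=0$, the derivative of $\widetilde g$ at its minimizer
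$\widetilde w$, along the segment towards the unit mass at $x_0$, is
$2(v\widetilde w(x_0)-\widetilde g(\widetilde w))$. It must be non-negative. On the
above event we therefore have
\[
\tau(1-K|\widetilde w|)\le\sum_x\widetilde w(x)\widetilde\rho(x)
\le\sqrt{v\widetilde w(x_0)}\le|\widetilde w|^{1/2},
\]
which bounds $|\widetilde w|$ away from zero. By the equality in \eqref{cond}, the
Mean Square Error is $\E|\widetilde w|^2$, so it does not tend to zero.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:border}]
Extend $f$ by the same reflection as $Y$. On the square of radius $h+\eta$ around
$x_0$, the map $\pi$ that folds pixels back into $\mathbf I$ preserves parity, does
not increase the distance to $x_0$, and is at most four-to-one. Thus \eqref{flat}
holds on the whole square. As \eqref{card} is valid for every $x_0$, only the proof
of \eqref{Dbound} needs attention. Each count now enters at most five of the $Z_y$,
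so at most $10m$ covariances are non-zero. The formula for $\E Z_y$ fails only if
$\pi(T_xy)=y$, in which case $Z_y=0$. For $x\ne x_0$ these $y$ lie in a single row
or column. They change $\E D(x)$ by at most
$C\mu(2N\eta+1)/m\le C\mu\eps\le C\sqrt\mu\,\eps$, so \eqref{Dbound} remains true.
\end{proof}

\end{document}
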